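\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\prov}{\mathcal{P}}
\newcommand{\AT}{\prov^{\mathtt{AT}}}
\newcommand{\NRT}{\prov^{\mathtt{NRT}}}
\newcommand{\MDT}{\prov^{\mathtt{MDT}}}
\newcommand{\HMDT}{\prov^{\mathtt{HMDT}}}
\newcommand{\AM}{\prov^{\mathtt{AM}}}
\newcommand{\SAM}{\prov^{\mathtt{SAM}}}
\newcommand{\NE}{\prov^{\mathtt{NE}}}
\newcommand{\OPT}{\prov^{\mathtt{OE}}}
\newcommand{\SNE}{\prov^{\mathtt{SNE}}}
\newcommand{\facts}{\mathcal{F}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Ninf}{\mathbb{N}^\infty}
\newcommand{\ser}[1]{\llbracket #1\rrbracket}
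\newcommand{\PosBool}{\mathit{PosBool}(X)}
\newcommand{\Prov}{\mathit{Prov}(X)}
\newcommand{\ok}{\checkmark}

\title{Six Provenance Semantics for Datalog:\\
A Short Proof of Their Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bourgaux, Bourhis, Peterfreund and Thomazo compared six semantics for Datalog
over commutative semirings and determined which of fifteen properties each one
satisfies on the semirings where it is defined. We give a short,
self-contained proof of this classification and of the connections between the
semantics. The longest part of the original proof concerns the two model-based
semantics. We obtain both from one observation: over an $\omega$-continuous
semiring with binary joins, the least annotated model is the limit of naive
evaluation in which the contributions of the database and of the different
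rules are joined rather than added. We also replace the two specially built
finite semirings of the original counter-examples by formal power series and by
a set of extended real numbers with ordinary arithmetic.
\end{abstract}

\section{Introduction}

Datalog can be defined through models, through an evaluation algorithm, or
through derivation trees, and on ordinary databases the choice is immaterial.
It starts to matter when facts carry annotations from a semiring.
\citet{gkt} sum over all derivation trees, which may require infinite sums.
\citet{bbpt} studied this semantics together with five others. Three of them
keep only finitely many trees, and two are defined by annotated models.

That paper has no numbered theorem. Its main result is the comparison of the
six semantics: a table saying which of fifteen properties each satisfies (its
Table~1), together with the equalities and inequalities that connect the
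semantics to each other and to evaluation algorithms (its Propositions~2--12).
Parts of this picture have since been applied to description logics
\citep{bop}, and restricted classes of trees appear in work on the complexity
of why-provenance \citep{clps} and on provenance circuits \citep{fkr}. We know
of no proof of the whole comparison other than the original one.

In this paper we give a simpler proof. Write $\lambda$ for the annotation of
the database and $f_r$ for one application of a rule $r$. The proof rests on
the two operators
\[
F(\mu)=\lambda+\sum_r f_r(\mu)
\qquad\text{and}\qquad
G(\mu)=\lambda\sqcup\bigsqcup_r f_r(\mu),
\]
where $\sqcup$ is the join for the natural order of the semiring. Over an
$\omega$-continuous semiring, iterating $F$ gives the all-tree semantics and,
if joins exist, iterating $G$ gives the annotated model-based one. The original
proof is shortened in three places.
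\begin{itemize}
\item It uses eight lemmas on models, with separate model constructions and
inductions over trees for the two model-based semantics. We use one fixpoint
argument. The comparison with the all-tree semantics becomes the inequality
$a\sqcup b\sqsubseteq a+b$, and set-annotated models are the special case of a
power-set semiring.
\item It derives the properties of the annotated model-based semantics from the
constraints on models, in one case by a thirteen-step argument by
contradiction. We read them off the iterates of $G$.
\item It refutes two properties with semirings of nine and eight elements,
whose axioms and continuity are checked case by case. We use the fact that
$1+x$ does not divide $1+x+x^2$ in $\Ninf\ser{x,y}$, and the semiring
$\{0\}\cup[1,\infty]$.
\end{itemize}

The tools are classical. Describing models as prefixpoints goes back to
\citet{vek}. It was carried over to lattice annotations by \citet{ks}, and to
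semirings by \citet{bmr} and \citet{sh}. We apply it to an operator that adds
within a rule and joins across rules. The link between $F$ and derivation trees
(Lemma~\ref{lem:root}) is well known \citep{gkt,el}. Our arguments for sums
over trees (Proposition~\ref{prop:nrt} and Appendix~\ref{app:trees}) and our
Examples~\ref{ex:depth}--\ref{ex:sam} are mostly condensed or adapted from
\citet{bbpt}. They are included so that nothing from that paper is assumed. We
do not revisit its side results on bag semantics, on implications between
properties, or on circuits.

Section~\ref{sec:sem} defines the semantics and states their connections.
Section~\ref{sec:prop} lists the properties. Section~\ref{sec:table} states the
classification and gives all the counter-examples. The remaining proofs are in
the appendix.

\section{Preliminaries}

\subsection{Datalog}

\paragraph{Syntax}
A \emph{fact} is an atom without variables, and a \emph{database} $D$ is a
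finite set of facts. A \emph{program} $\Sigma$ is a finite set of rules
$B_1\wedge\dots\wedge B_n\to H(\vec x)$, where $n\geq1$ and each variable of
$\vec x$ occurs in one of the atoms $B_j$. We fix finitely many predicates and
constants, including all those of the programs, databases and facts under
discussion, and write $\facts$ for the finite set of facts over them. An
\emph{instance} of a rule $r$ consists of $r$ and an assignment of these
constants to its variables. We display it as
$\beta_1\wedge\dots\wedge\beta_n\to\alpha$. Its body is a list with one entry
per body atom of $r$, even when some $\beta_j$ coincide.

\paragraph{Semantics}
A \emph{(derivation) tree} of $\alpha$ is either the single leaf $\alpha$,
provided $\alpha\in D$, or an instance
$\beta_1\wedge\dots\wedge\beta_n\to\alpha$ of a rule of $\Sigma$ together with
a list of \emph{immediate subtrees} $t_1,\dots,t_n$, where $t_j$ is a tree of
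$\beta_j$. Let $T(\alpha)$ be the set of trees of $\alpha$, and $T_i(\alpha)$
the finite set of those of depth at most $i$, a leaf having depth $0$. The fact
$\alpha$ is \emph{entailed}, written $\Sigma,D\models\alpha$, if it has a tree.
We write $d(\alpha)$ for the least depth of a tree of $\alpha$, with
$d(\alpha)=\infty$ if there is none.

\subsection{Annotated Databases}

All semirings are commutative. In a semiring $K$, write $a\sqsubseteq b$ if
$a+c=b$ for some $c$. Addition, multiplication and homomorphisms are monotone
for $\sqsubseteq$. We call $K$ \emph{idempotent} if $a+a=a$ for all $a$, and
\emph{absorptive} if $a+ab=a$ for all $a,b$. The second condition implies the
first.

The semiring is \emph{$\omega$-continuous} if $\sqsubseteq$ is a partial order,
every chain $a_0\sqsubseteq a_1\sqsubseteq\cdots$ has a supremum, and $+$ and
$\times$ preserve these suprema in each argument. The sum of a countable family
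is then the least upper bound of its finite subsums. Such sums can be regrouped
and multiplied out like finite ones \citep[see][]{kuich}. A homomorphism
between such semirings is \emph{$\omega$-continuous} if it preserves suprema of
chains. This is the same as preserving countable sums, since the supremum of a
chain is the sum of its first element and its increments.

An $\omega$-continuous semiring \emph{has joins} if any two elements have a
least upper bound $a\sqcup b$. In that case $a\sqcup b\sqsubseteq a+b$. Joins
exist if every subset has an infimum: take the infimum of the common upper
bounds. They also exist if $K$ is idempotent, and then $a\sqcup b=a+b$, because
$a,b\sqsubseteq c$ implies $a+b\sqsubseteq c+c=c$.

An \emph{annotated database} is a database $D$ with a map
$\lambda\colon D\to K$, which we extend by $0$ to $\facts$. (\citealp{bbpt}
require nonzero values on $D$. Our counter-examples respect this, and our
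proofs do not need it.) Maps from $\facts$ to $K$ are added, joined and
compared pointwise. The \emph{weight} $\Lambda(t)$ of a tree is the product of
the annotations of its leaves. For a set $S$ of trees we put
$\Lambda(S)=\sum_{t\in S}\Lambda(t)$, which is defined if $S$ is finite or $K$
is $\omega$-continuous. The \emph{all-tree semantics} is
\[
\AT(\alpha)=\Lambda(T(\alpha)).
\]
Every semantics depends on $\Sigma$, $D$ and $\lambda$. We show as subscripts
only the parameters that vary.

\subsection{Provenance Semirings}\label{sec:provsem}

The elements of a \emph{provenance semiring} $\Prov$ are denoted by expressions
over a set $X$ of variables, and $\lambda_X$ stands for an injective map from
$D$ to $X$. Examples are the polynomials $\mathbb N[X]$, the positive Boolean
functions $\PosBool$ over a finite set $X$, and the formal power series
$\Ninf\ser X$ and $\mathbb B\ser X$, with coefficients in
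$\Ninf=\mathbb N\cup\{\infty\}$ and in the Booleans. The last three are
$\omega$-continuous. The join of two series is their coefficientwise maximum.

\citet{bbpt} leave the word ``expression'' informal. We take it to mean a sum
of \emph{terms}, each a monomial over $X$ times a coefficient from a fixed
subsemiring. The sum is finite, or countable if $\Prov$ is $\omega$-continuous.
Different expressions may denote the same element. Setting the variables of
$Y\subseteq X$ to zero erases the terms that contain one of them. We require
only that this gives a well-defined map $z_Y$ on elements, as the Deletion
Property below presupposes. Erasing commutes with sums and products of
expressions, so $z_Y$ is a homomorphism, and it is $\omega$-continuous when
$\Prov$ is. Collecting the erased terms, we can write every element as
\begin{equation}\label{eq:split}
a=z_Y(a)+a'\qquad\text{with } z_Y(a')=0.
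\end{equation}

\section{The Semantics and Their Connections}\label{sec:sem}

For a rule $r$ and a map $\mu\colon\facts\to K$, let
\[
f_r(\mu)(\alpha)=
\sum_{\substack{\beta_1\wedge\dots\wedge\beta_n\to\alpha\\
\text{instance of }r}}\mu(\beta_1)\cdots\mu(\beta_n).
\]
As in the introduction, put $F(\mu)=\lambda+\sum_{r\in\Sigma}f_r(\mu)$ and, if
$K$ has joins, $G(\mu)=\lambda\sqcup\bigsqcup_{r\in\Sigma}f_r(\mu)$.

The operator $F$ adds one level to a family of trees. Given sets
$A(\beta)\subseteq T(\beta)$ for $\beta\in\facts$, write $\Lambda(A)$ for the
map $\beta\mapsto\Lambda(A(\beta))$. Let $A^+(\alpha)$ be the set of trees of
$\alpha$ whose immediate subtrees all belong to the family $A$. It contains the
leaf $\alpha$ if $\alpha\in D$.

\begin{lemma}\label{lem:root}
If $\Lambda(A)$ is defined, then $\Lambda(A^+)=F(\Lambda(A))$. Hence
$\Lambda(T_i)=F^i(\lambda)$, and $\AT=\sup_iF^i(\lambda)$ when $K$ is
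$\omega$-continuous.
\end{lemma}

\subsection{Model-Based Semantics}

In this subsection $K$ is $\omega$-continuous, and $I$ ranges over the sets of
facts that contain $D$ and are closed under $\Sigma$. We may assume
$I\subseteq\facts$, since restricting either kind of model below to $\facts$
leaves a model.

\paragraph{Annotated models}
An \emph{annotated model} is a pair $(I,\mu)$, with $\mu\colon I\to K$, such
that
\begin{enumerate}
\item $\lambda(\alpha)\sqsubseteq\mu(\alpha)$ for $\alpha\in D$;
\item for each rule $r$ and each $\alpha\in I$, we have
$\sum\mu(\beta_1)\cdots\mu(\beta_n)\sqsubseteq\mu(\alpha)$, where the sum runs
over the instances of $r$ with head $\alpha$ and body in $I$.
\end{enumerate}
We set $\mu=0$ outside $I$. The \emph{annotated model-based semantics}
$\AM(\alpha)$ is the infimum of $\mu(\alpha)$ over all annotated models.
\citet{bbpt} assume that every subset of $K$ has an infimum. The weaker
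assumption that $K$ has joins is enough.

\begin{proposition}\label{prop:am}
If $K$ is $\omega$-continuous and has joins, then $\AM=\sup_iG^i(\lambda)$, and
this map is a fixpoint of $G$. Hence $\lambda\sqsubseteq\AM\sqsubseteq\AT$.
Over every idempotent $\omega$-continuous semiring, $\AM=\AT$.
\end{proposition}

\paragraph{Set-annotated models}
A \emph{set-annotated model} is a pair $(I,\mu)$, with $\mu\colon I\to2^K$,
such that
\begin{enumerate}
\item $\lambda(\alpha)\in\mu(\alpha)$ for $\alpha\in D$;
\item $k_1\cdots k_n\in\mu(\alpha)$ for each instance
$\beta_1\wedge\dots\wedge\beta_n\to\alpha$ with body in $I$ and all
$k_j\in\mu(\beta_j)$.
\end{enumerate}
We set $\mu=\emptyset$ outside $I$. The \emph{set-annotated model-based
semantics} $\SAM(\alpha)$ is the sum of the elements that lie in $\mu(\alpha)$
for every such model. The formula in the next proposition is Lemma~6 in the
appendix of \citet{bbpt}. Here it is a consequence of
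Proposition~\ref{prop:am}.

\begin{proposition}\label{prop:sam}
If $K$ is $\omega$-continuous, then $\SAM(\alpha)$ is the sum of the set
$W(\alpha)=\{\Lambda(t)\mid t\in T(\alpha)\}$. Hence $\SAM\sqsubseteq\AT$, with
equality if $K$ is also idempotent.
\end{proposition}

\begin{proposition}\label{prop:mon}
Over $\Ninf\ser X$ with annotation $\lambda_X$, the same monomials occur in
$\AT(\alpha)$, $\AM(\alpha)$ and $\SAM(\alpha)$. In $\SAM(\alpha)$ they all
have coefficient $1$.
\end{proposition}

\subsection{Execution- and Tree-Based Semantics}

A tree of $\alpha$ is \emph{minimal} if its depth is $d(\alpha)$. It is
\emph{hereditarily minimal} if it and all its subtrees are minimal. Summing the
weights of these two kinds of trees gives $\MDT(\alpha)$ and $\HMDT(\alpha)$,
respectively.

Let $C(I)$ be the set of heads of instances with body in $I$. Applying all the
rules once to an annotated set of facts $(I,\mu)$ produces
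$(C(I),\sum_rf_r(\mu))$. Three algorithms repeat this step, each starting from
$(D,\lambda)$.
\begin{itemize}
\item \emph{Naive evaluation} adds the database back in every round, so
$I_{i+1}=D\cup C(I_i)$ and $\mu_{i+1}=F(\mu_i)$. It \emph{converges} if the
sets $I_i$ stabilize and $\NE=\sup_i\mu_i$ exists.
\item \emph{Optimized evaluation} of $\alpha$ halts naive evaluation at the
first $i$ with $\alpha\in I_i$ and returns $\OPT(\alpha)=\mu_i(\alpha)$. If
there is no such $i$, then $\OPT(\alpha)=0$.
\item \emph{Seminaive evaluation} annotates only new facts. It sets
$J_{i+1}=J_i\cup C(J_i)$, and $\nu_{i+1}$ equals $\nu_i$ on $J_i$ and
$\sum_rf_r(\nu_i)$ elsewhere. The eventual value of $\nu_i$ is $\SNE$.
\end{itemize}

\begin{proposition}\label{prop:exec}
Over an $\omega$-continuous semiring, naive evaluation converges and $\NE=\AT$.
Over every semiring, optimized evaluation halts on entailed facts, seminaive
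evaluation stabilizes, $\OPT=\MDT$, and $\SNE=\HMDT$.
\end{proposition}

\subsection{Non-Recursive Tree-Based Semantics}

A tree is \emph{non-recursive} if no fact occurs twice on a branch. Its depth
is then less than $|\facts|$. The sum of the weights of the non-recursive trees
of $\alpha$ is $\NRT(\alpha)$.

\begin{proposition}\label{prop:nrt}
Wherever the values are defined, $\HMDT\sqsubseteq\NRT\sqsubseteq\AT$ and
$\HMDT\sqsubseteq\MDT\sqsubseteq\AT$. Over every absorptive $\omega$-continuous
semiring, $\NRT=\AT$.
\end{proposition}

Together, Propositions~\ref{prop:am}--\ref{prop:nrt} contain Propositions~2--12
of \citet{bbpt}.

\section{Basic Properties}\label{sec:prop}

We recall the properties of \citet{bbpt} for a semantics $\prov$. Counting the
variants, there are fifteen. Each equation or inequality is required for all
inputs on which its two sides are defined.

\subsection{Classical Notions and Specialization}

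\begin{property}[Algebra Consistency]
Suppose all rules have the same head predicate $H$, which occurs neither in a
body nor in $D$. Then $\prov(H(\vec a))=\sum_rf_r(\lambda)(H(\vec a))$. The
right side is the relational provenance of the union of the rule bodies.
\end{property}

\begin{property}[Boolean Compatibility]
Over $\PosBool$ with annotation $\lambda_X$, the value $\prov(\alpha)$ is the
disjunction of $\bigwedge_{\beta\in D'}\lambda_X(\beta)$ over the
$D'\subseteq D$ with $\Sigma,D'\models\alpha$.
\end{property}

\begin{property}[Commutation with ($\omega$-Continuous) Homomorphisms]
Every ($\omega$-continuous) homomorphism $h$ satisfies
$h(\prov_\lambda(\alpha))=\prov_{h\circ\lambda}(\alpha)$.
\end{property}

\begin{property}[Any ($\omega$-Continuous) Semiring]
$\prov$ is defined on all inputs over every ($\omega$-continuous) semiring.
\end{property}

\subsection{Use and Roles of Facts}

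\begin{property}[Joint and Alternative Use]
Let $\Sigma'$ extend $\Sigma$ by $m$ distinct rules
$\alpha^i_1\wedge\dots\wedge\alpha^i_{n_i}\to\goal$, where the $\alpha^i_j$ are
facts and $\goal$ is a fresh nullary predicate. Then
$\prov_{\Sigma'}(\goal)=\sum_i\prod_j\prov_\Sigma(\alpha^i_j)$. The case $m=1$
is \emph{Joint Use}. The case $n_1=\dots=n_m=1$ is \emph{Alternative Use}.
\end{property}

\begin{property}[Self]
$\lambda(\alpha)\sqsubseteq\prov(\alpha)$ for $\alpha\in D$.
\end{property}

\begin{property}[Parsimony]
If $\alpha\in D$ is the head of no instance whose body is entailed, then
$\prov(\alpha)=\lambda(\alpha)$.\footnote{The original hypothesis is that
$\alpha$ heads no rule in the grounding of $\Sigma$ over the constants of $D$.
It implies ours, since entailed facts use only those constants.}
\end{property}

\begin{property}[Necessary Facts]
Call $\beta\in D$ \emph{necessary} if
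$\Sigma,D\setminus\{\beta\}\not\models\alpha$. The product of the annotations
of the necessary facts divides $\prov(\alpha)$ in $K$.
\end{property}

\begin{property}[Non-Usable Facts]
Call a fact \emph{usable} if it occurs in a tree of $\alpha$. If two
annotations $\lambda,\lambda'$ of $D$ agree on the usable facts, then
$\prov_\lambda(\alpha)=\prov_{\lambda'}(\alpha)$.
\end{property}

\subsection{Data Modification}

\begin{property}[Insertion]
If $D$ and $D'$ are disjoint databases annotated in $K$, then
$\prov_D(\alpha)+\prov_{D'}(\alpha)\sqsubseteq\prov_{D\cup D'}(\alpha)$.
\end{property}

\begin{property}[Deletion]
Let $D'\subseteq D$ both be annotated by $\lambda_X$ in a provenance semiring,
and let $Y=\lambda_X(D\setminus D')$. Then
$\prov_{D'}(\alpha)=z_Y(\prov_D(\alpha))$.
\end{property}

\section{Analysis of the Semantics}\label{sec:table}

\begin{theorem}[{\citealp{bbpt}}]\label{thm:main}
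Consider $\NRT$, $\MDT$ and $\HMDT$ over all commutative semirings, $\AT$
wherever its sum is defined, $\SAM$ over the $\omega$-continuous semirings, and
$\AM$ over the $\omega$-continuous semirings with joins. Each of them satisfies
exactly the properties ticked in its column of Table~\ref{tab:main}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
&$\AT$&$\NRT$&$\MDT$&$\HMDT$&$\AM$&$\SAM$\\
\midrule
Algebra Consistency&\ok&\ok&\ok&\ok&\ref{ex:two}&\ref{ex:two}\\
Boolean Compatibility&\ok&\ok&\ref{ex:depth}&\ref{ex:depth}&\ok&\ok\\
\midrule
Commutation with Hom.&\ref{ex:inf}&\ok&\ok&\ok&\ref{ex:two}&\ref{ex:two}\\
Commutation with $\omega$-Cont.\ Hom.&\ok&\ok&\ok&\ok&\ref{ex:two}&\ref{ex:two}\\
Any Semiring&\ref{ex:inf}&\ok&\ok&\ok&\ref{ex:inf}&\ref{ex:inf}\\
Any $\omega$-Continuous Semiring&\ok&\ok&\ok&\ok&\ref{ex:real}&\ok\\
\midrule
Joint and Alternative Use&\ok&\ok&\ref{ex:depth}&\ref{ex:depth}&\ref{ex:two}&\ref{ex:two}\\
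Joint Use&\ok&\ok&\ref{ex:depth}&\ok&\ok&\ref{ex:sam}\\
Alternative Use&\ok&\ok&\ref{ex:depth}&\ref{ex:depth}&\ref{ex:two}&\ref{ex:two}\\
\midrule
Self&\ok&\ok&\ok&\ok&\ok&\ok\\
Parsimony&\ok&\ok&\ok&\ok&\ok&\ok\\
Necessary Facts&\ok&\ok&\ok&\ok&\ref{ex:nec}&\ok\\
Non-Usable Facts&\ok&\ok&\ok&\ok&\ok&\ok\\
\midrule
Insertion&\ok&\ok&\ref{ex:depth}&\ref{ex:depth}&\ref{ex:two}&\ref{ex:two}\\
Deletion&\ok&\ok&\ref{ex:depth}&\ref{ex:depth}&\ok&\ok\\
\bottomrule
\end{tabular}
\caption{A tick means that the property holds. A number refers to the example
that refutes it.}\label{tab:main}
\end{table}

The ticks are proved in Appendices~\ref{app:trees} and~\ref{app:am}, and the
six examples below settle all other entries. They use the database $D=\{p,q\}$
of two nullary facts. Unless stated otherwise, the semiring is
$\Ninf\ser{x,y}$, with $\lambda(p)=x$ and $\lambda(q)=y$. We write
$\sigma\colon\Ninf\ser{x,y}\to\Ninf$ for the sum of the coefficients, which is
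an $\omega$-continuous homomorphism. As usual, $0\times\infty=0$.

\subsection{Tree-Based Semantics Cases}

\begin{example}\label{ex:depth}
Let $\Sigma=\{q\to p,\ q\to s\}$ and let $\prov$ be $\MDT$ or $\HMDT$. Then
$\prov(p)=x$ and $\prov(s)=y$, and the same holds over $\PosBool$. Boolean
Compatibility would require $\prov(p)=x\vee y$. Over the databases $\{p\}$ and
$\{q\}$, the values of $p$ are $x$ and $y$. So Insertion fails, as
$x+y\not\sqsubseteq x$, and Deletion fails, as $z_{\{x\}}(x)\neq y$. Adding
$p\to\goal$ and $s\to\goal$ gives $\prov(\goal)=x\neq x+y$. This refutes
Alternative Use, and with it Joint and Alternative Use. Adding
$p\wedge s\to\goal$ instead gives $d(\goal)=2$ and $\MDT(\goal)=(x+y)y\neq xy$,
so $\MDT$ fails Joint Use.
\end{example}

\begin{example}\label{ex:inf}
Let $\Sigma=\{p\wedge q\to p\}$, $\lambda(p)=1$ and $\lambda(q)=2$. The trees
of $p$ have weights $1,2,4,\dots$ Over $\mathbb N$, the sums for $\AT(p)$ and
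$\SAM(p)$ diverge. There is also no annotated model, since one would satisfy
$0<2\mu(p)\leq\mu(p)$, and the empty set has no infimum in $\mathbb N$. So
these three semantics fail Any Semiring.

Over $\Ninf$ we have $\AT(p)=\infty$. Sending every positive integer to $1$
defines a homomorphism $h$ from $\Ninf$ onto $(\{0,1,\infty\},\max,\times)$,
which is a finite chain and hence $\omega$-continuous. Under $h\circ\lambda$
every tree has weight $1$, so $\AT_{h\circ\lambda}(p)=1\neq h(\infty)$. Thus
$\AT$ fails Commutation with Homomorphisms.
\end{example}

\subsection{Model-Based Semantics Cases}

\begin{example}\label{ex:two}
Let $\Sigma=\{p\to\goal,\ q\to\goal\}$ and let $\prov$ be $\AM$ or $\SAM$. Then
$\prov(\goal)=x+y$. If both facts are annotated by $1\in\Ninf$ instead, then
$\prov(\goal)=1$. Commutation with $\sigma$, Algebra Consistency and
Alternative Use (starting from the empty program) would each give $2$.
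Insertion would give at least $2$.
\end{example}

\begin{example}\label{ex:sam}
For $\Sigma=\{p\to q,\ q\to p\}$ we have $W(p)=W(q)=\{x,y\}$. Adding
$p\wedge q\to\goal$ gives $\SAM(\goal)=x^2+xy+y^2\neq(x+y)^2$. So $\SAM$ fails
Joint Use.
\end{example}

The last two examples replace the finite semirings of the original proof. The
first works because multiplication of series does not distribute over joins.

\begin{example}\label{ex:nec}
Let $\Sigma=\{p\to\goal,\ p\wedge q\to\goal\}$, $\lambda(p)=1+x$ and
$\lambda(q)=x$. The fact $p$ is necessary, and
\[
\AM(\goal)=(1+x)\sqcup(x+x^2)=1+x+x^2.
\]
If this were $(1+x)e$, applying $\sigma$ would give $3=2\sigma(e)$, which has
no solution in $\Ninf$. So $\AM$ fails Necessary Facts.
\end{example}

\begin{example}\label{ex:real}
Let $K=\{0\}\cup[1,\infty]$, a subsemiring of the extended nonnegative reals.
Here $a\sqsubseteq b$ means that $b=a$ or $b\geq a+1$. A chain is therefore
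either eventually constant or has $\infty$ as its only upper bound. In both
cases its supremum is its numerical supremum, so $K$ is $\omega$-continuous.

Take the program of Example~\ref{ex:two} with $\lambda(p)=1$ and
$\lambda(q)=3/2$. The values of $\goal$ in annotated models are the common
upper bounds of $1$ and $3/2$, which form the set $[5/2,\infty]$. An infimum of
this set would lie above $1$ and $3/2$, so it would be the least element of the
set. The only candidate is $5/2$, and $5/2\not\sqsubseteq3$. Hence $\AM(\goal)$
does not exist, and $\AM$ fails Any $\omega$-Continuous Semiring.
\end{example}

\section{Conclusion}

Five of the six semantics sum over a set of derivation trees, and their
properties follow from the way this set is chosen. The annotated model-based
semantics cannot be put in that form: every such sum is divisible by the
annotations of the necessary facts, whereas the value in Example~\ref{ex:nec}
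is not. Its column of the table is explained by the join in the operator $G$.
Joins may be smaller than sums, may fail to commute with multiplication, and
may fail to exist (Examples~\ref{ex:two}, \ref{ex:nec} and~\ref{ex:real}). Over
idempotent $\omega$-continuous semirings none of this happens, because $G=F$.

\appendix

\section{Proofs for Section~\ref{sec:sem}}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Group the trees of $A^+(\alpha)$ by their root. The leaf, if present,
contributes $\lambda(\alpha)$. An instance
$\beta_1\wedge\dots\wedge\beta_n\to\alpha$ gives one tree for each tuple in
$A(\beta_1)\times\dots\times A(\beta_n)$. By distributivity, these trees have
total weight $\prod_j\Lambda(A(\beta_j))$. Summing over the instances proves
the first claim. The others follow from $\Lambda(T_0)=\lambda$, from
$T_{i+1}=T_i^+$, and from $T(\alpha)=\bigcup_iT_i(\alpha)$.
\end{proof}

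\subsection{Model-Based Semantics}

\begin{proof}[Proof of Proposition~\ref{prop:am}]
Let $(I,\mu)$ be an annotated model. An instance whose body is not in $I$
contributes $0$ to $f_r(\mu)$, and every other instance has its head in $I$. So
$\lambda\sqsubseteq\mu$ and $f_r(\mu)\sqsubseteq\mu$ for all $r$, that is,
$G(\mu)\sqsubseteq\mu$. Conversely, if $G(\mu)\sqsubseteq\mu$, then
$(\facts,\mu)$ is an annotated model.

The operator $G$ is built from finitely many applications of $+$, $\times$ and
$\sqcup$, so it is monotone and preserves suprema of chains. Since
$\lambda\sqsubseteq G(\lambda)$, the iterates $G^i(\lambda)$ form a chain. Its
supremum is a fixpoint of $G$, hence a model. By induction on $i$, every model
$\mu$ satisfies $G^i(\lambda)\sqsubseteq\mu$. The supremum is therefore the
least model, and equals $\AM$.

Finally, $a\sqcup b\sqsubseteq a+b$ gives
$G^i(\lambda)\sqsubseteq F^i(\lambda)$ by induction. If $K$ is idempotent, then
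joins exist and $G=F$. Lemma~\ref{lem:root} now gives both comparisons with
$\AT$.
\end{proof}

Let $h$ be an $\omega$-continuous homomorphism between semirings with joins,
and suppose it preserves joins. Then $h$ preserves every operation in the
formula $\sup_iG^i(\lambda)$, so
\begin{equation}\label{eq:comm}
h(\AM_\lambda(\alpha))=\AM_{h\circ\lambda}(\alpha).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sam}]
With union and elementwise product, $2^K$ is an idempotent $\omega$-continuous
semiring, ordered by inclusion. The set-annotated models are exactly the
annotated models over $2^K$ when each $\beta\in D$ is annotated by
$\{\lambda(\beta)\}$. By Proposition~\ref{prop:am}, the intersection of their
values at $\alpha$ is the all-tree value in $2^K$, namely
$\bigcup_{t\in T(\alpha)}\{\Lambda(t)\}=W(\alpha)$. So $\SAM(\alpha)$ is the
sum $\AT(\alpha)$ with repeated values counted once. If $K$ is idempotent, the
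two sums have the same finite subsums.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mon}]
Weights of trees are monomials, so Proposition~\ref{prop:sam} gives the claims
on $\SAM$. The map $h\colon\Ninf\ser X\to\mathbb B\ser X$ that replaces nonzero
coefficients by $1$ is an $\omega$-continuous homomorphism and preserves joins.
Its target is idempotent. Hence \eqref{eq:comm} and Proposition~\ref{prop:am}
give
\[
h(\AM(\alpha))=\AM_{h\circ\lambda_X}(\alpha)
=\AT_{h\circ\lambda_X}(\alpha)=h(\AT(\alpha)).\qedhere
\]
\end{proof}

\subsection{Execution- and Tree-Based Semantics}

\begin{proof}[Proof of Proposition~\ref{prop:exec}]
We have $d(\alpha)\leq i+1$ exactly when $\alpha$ is in $D$ or heads an
instance whose body facts $\beta$ all have $d(\beta)\leq i$. By induction,
$I_i=J_i=\{\alpha\mid d(\alpha)\leq i\}$. These sets stabilize because $\facts$
is finite. Lemma~\ref{lem:root} gives $\mu_i=\Lambda(T_i)$. Taking the supremum
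yields $\NE=\AT$. Taking $i=d(\alpha)$ yields $\OPT(\alpha)=\MDT(\alpha)$ for
entailed $\alpha$, and both values are $0$ for other $\alpha$.

Let $M_i(\alpha)$ be the set of hereditarily minimal trees in $T_i(\alpha)$, so
that $M_0=T_0$. If $d(\alpha)\leq i$, then $M_{i+1}(\alpha)=M_i(\alpha)$. If
$d(\alpha)>i$, then every tree in $T_{i+1}(\alpha)$ is minimal, so
$M_{i+1}(\alpha)=M_i^+(\alpha)$; moreover $\lambda(\alpha)=0$. By
Lemma~\ref{lem:root}, the maps $\Lambda(M_i)$ thus satisfy the recursion that
defines $\nu_i$. Hence $\nu_i=\Lambda(M_i)$, which equals $\HMDT$ as soon as
$i$ is at least every finite $d(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nrt}]
In a hereditarily minimal tree, $d$ decreases strictly along each branch, so
the tree is non-recursive. All four inequalities therefore come from inclusions
between sets of trees.

If a fact occurs twice on a branch of a tree $t$ of $\alpha$, replace the
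subtree at the upper occurrence by the subtree at the lower one. This shrinks
the tree and adds no leaf. Repeating it leads to a non-recursive tree $t'$ with
$\Lambda(t)=\Lambda(t')e$ for some $e$. If $K$ is absorptive, it follows that
$\NRT(\alpha)+\Lambda(t)=\NRT(\alpha)$. So every finite subsum of $\AT(\alpha)$
that includes the non-recursive trees equals $\NRT(\alpha)$, and so does
$\AT(\alpha)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Sums over Trees}\label{app:trees}

Each of $\AT$, $\NRT$, $\MDT$, $\HMDT$ and $\SAM$ has the form
$\Lambda(S(\alpha))$ with $S(\alpha)\subseteq T(\alpha)$. For $\SAM$, by
Proposition~\ref{prop:sam}, the set $S(\alpha)$ consists of one freely chosen
tree of each weight.

\paragraph{Self, Parsimony, Necessary Facts, Non-Usable Facts}
If $\alpha\in D$, then $S(\alpha)$ contains the leaf $\alpha$ (for $\SAM$,
choose it). Under the hypothesis of Parsimony there is no other tree. Each
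necessary fact is a leaf of every tree of $\alpha$, so the product of their
annotations factors out of the sum. Changing the annotations of non-usable
facts changes neither $T(\alpha)$ nor the weight of any tree in it.

\paragraph{Any ($\omega$-Continuous) Semiring, Commutation}
The set $S(\alpha)$ is countable, and it is finite for $\NRT$, $\MDT$ and
$\HMDT$. Except for $\SAM$, it does not depend on $\lambda$. Homomorphisms
preserve products and finite sums, and $\omega$-continuous ones also preserve
countable sums.

\paragraph{Algebra Consistency}
Every tree of $H(\vec a)$ has depth $1$, so it is hereditarily minimal. The
four tree-based semantics therefore equal $\Lambda(T_1)=F(\lambda)$ at
$H(\vec a)$, where $\lambda$ vanishes.

\paragraph{Boolean Compatibility}
The leaves of a tree of $\alpha$ form a subset of $D$ that entails $\alpha$,
and every subset that entails $\alpha$ contains the leaves of such a tree. This
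proves the property for $\AT$. As $\PosBool$ is absorptive and
$\omega$-continuous, Propositions~\ref{prop:sam} and~\ref{prop:nrt} transfer it
to $\SAM$ and $\NRT$.

\paragraph{Joint and Alternative Use}
A tree of $\goal$ consists of one of the new rules, say the $i$-th, and a
$\Sigma$-tree of each $\alpha^i_j$. It is non-recursive exactly when these
subtrees are. Distributivity gives the property for $\AT$ and $\NRT$. If $m=1$,
then $d(\goal)=1+\max_jd(\alpha^1_j)$, so the tree is hereditarily minimal
exactly when these subtrees are. This gives Joint Use for $\HMDT$.

\paragraph{Insertion, Deletion}
The trees over a sub-database are those whose leaves all lie in it, and being
non-recursive does not depend on the database. Disjoint databases share no
tree, which gives Insertion for $\AT$ and $\NRT$. For Deletion, $z_Y$ fixes
$\Lambda(t)$ if all leaves of $t$ are in $D'$, and sends it to $0$ otherwise.
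This settles $\AT$ and $\NRT$. It also shows that $z_Y$ fixes the elements of
$W_{D'}(\alpha)$ and sends the other elements of $W_D(\alpha)$ to $0$, which
settles $\SAM$.

\section{Proof of Theorem~\ref{thm:main}: Annotated Models}\label{app:am}

We use Proposition~\ref{prop:am} throughout.

\paragraph{Boolean Compatibility, Self, Parsimony}
The first holds because $\AM=\AT$ over $\PosBool$. The other two follow from
$\lambda\sqsubseteq\AM\sqsubseteq\AT$ and Parsimony for $\AT$.

\paragraph{Joint Use}
Since $\goal$ occurs in no body, the iterates of $G$ for $\Sigma$ and for
$\Sigma'$ agree on all other facts. Only one instance has head $\goal$, so the
fixpoint equation there reads
$\AM_{\Sigma'}(\goal)=\prod_j\AM_\Sigma(\alpha^1_j)$.

\paragraph{Non-Usable Facts}
The iterates of $G$ lie below $\AT$, so they vanish on facts that are not
entailed. We show by induction that the iterates for $\lambda$ and $\lambda'$
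agree on usable facts, as $\lambda$ and $\lambda'$ themselves do. Consider an
instance with a usable head. If one of its body facts is not entailed, the
instance contributes $0$ on both sides. Otherwise it is the root of a tree,
which can be substituted at an occurrence of its head in a tree of $\alpha$.
Its body facts are then usable, so again it contributes equally on both sides.
This completes the induction. The property follows, since $\alpha$ is either
usable or not entailed.

\paragraph{Deletion}
We claim that $z=z_Y$ preserves joins. Let $c=z(a)\sqcup z(b)$. Monotonicity
gives $c\sqsubseteq z(a\sqcup b)$. For the converse, split $a=z(a)+a'$ and
$b=z(b)+b'$ as in \eqref{eq:split}. Then $c+a'+b'$ is an upper bound of $a$ and
$b$, so
\[
z(a\sqcup b)\sqsubseteq z(c+a'+b')=z(c)\sqsubseteq c,
\]
where the last step is \eqref{eq:split} for $c$. By \eqref{eq:comm}, we get
$z(\AM_D(\alpha))=\AM_{z\circ\lambda_X}(\alpha)$. Now $z\circ\lambda_X$ is the
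annotation of $D'$ extended by $0$, and the formula $\sup_iG^i(\lambda)$
depends on the database only through $\lambda$. The right side is therefore
$\AM_{D'}(\alpha)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
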